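# A Short Proof that Constant Inflow is Optimal for a Positive Linear System with a Bottleneck Entrance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadeghi, Al-Radhawi, Margaliot, and Sontag studied a scalar bottleneck that feeds a Hurwitz positive linear system. They proved that a periodically switched inflow never yields a larger average outflow than the constant inflow with the same mean. This note proves their theorem by writing down the periodic solution and applying the inequality $e^u\ge 1+u$ once. The argument covers every nonnegative, locally integrable periodic inflow with positive mean. It also gives the existence of the periodic solution and the case of equality for the bottleneck. The inequality is already known in this generality, by work of Katriel. The contribution here is the proof.

**Index Terms.** Entrainment, periodic gain, switched systems, convexity, ribosome flow model.

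## I. Introduction

A road segment, a security gate, and the first site of an mRNA molecule all admit new arrivals more slowly as they fill up. Sadeghi et al. [1] model such an entrance by the *bottleneck*

$$
\dot x(t)=\sigma(t)\bigl(1-x(t)\bigr)-\lambda x(t),\qquad w(t)=\lambda x(t). \tag{1}
$$

Here $x$ is the occupancy, $\sigma\ge0$ is the inflow rate, $\lambda>0$ is a constant, and $w$ is the outflow. The outflow drives the linear system

$$
\dot z=Az+bw,\qquad y=c^Tz, \tag{2}
$$

where $A\in\mathbb R^{n\times n}$ is Hurwitz and Metzler, and $b,c\in\mathbb R^n_+$. A periodic inflow produces a periodic response. The question is whether this response can have a larger mean than the response to the constant inflow with the same average.

For switched inflows, the main theorem of [1] says that it cannot. The proof pairs the rising and falling arcs of a trajectory, estimates each pair, and then approximates measurable switching signals by signals with finitely many switches. General periodic inflows were treated in [2] using the Pontryagin maximum principle. The simplest earlier proof that I know for this model is Katriel's [3]. It expresses the loss as the integral of a weighted square, and it extends to nonperiodic inflows. Massas and Margaliot [4] recently used a dissipation identity to prove the corresponding result for the ribosome flow model of any length with continuous positive rates. Bayen, Rapaport, and Tani [5] give convexity criteria for general scalar control-affine systems.

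The proof below uses the equation for the *vacancy* $1-x$, which is linear with a constant source term. In its solution, the fluctuation of the inflow appears only as an exponent with mean zero. Such a fluctuation can only increase the mean vacancy. Both ingredients, the integrating factor and the convexity of the exponential, are classical. Convexity comparisons between a fluctuating arrival rate and its mean are also familiar in queueing theory, in connection with Ross's conjecture [6], [7]. I have not seen the theorem of [1] proved in this way.

Section II fixes the notation. Section III states the results for the bottleneck, and Section IV proves them and compares the argument with earlier ones. Section V treats the cascade. No result from the references is used in the proofs.

## II. Problem Formulation for the Bottleneck System

Fix $T>0$ and $\bar\sigma>0$. For a $T$-periodic function $f$, write $\operatorname{ave}(f):=\frac1T\int_0^Tf(t)\,dt$. Let $S_{\bar\sigma,T}$ be the set of measurable $T$-periodic functions $\sigma:\mathbb R\to[0,\infty)$ with $\operatorname{ave}(\sigma)=\bar\sigma$. Solutions of (1) are locally absolutely continuous and satisfy the equation almost everywhere.

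The class $B_{\bar\sigma,T}$ of [1] is a subset of $S_{\bar\sigma,T}$. Its members take values in $\{\sigma_1,\bar\sigma,\sigma_2\}$, where $0<\sigma_1<\sigma_2$ and $\sigma_1+\sigma_2=2\bar\sigma$, with a restriction on when the value $\bar\sigma$ may be used. None of this structure is needed here.

Put $\beta:=\lambda+\bar\sigma$. Under the constant inflow $\bar\sigma$, the steady-state outflow is $\lambda\bar\sigma/\beta$. For $\sigma\in S_{\bar\sigma,T}$, let $x_\sigma$ be the $T$-periodic solution of (1), which is constructed below, and let $w_\sigma:=\lambda x_\sigma$. The quantity of interest is

$$
J(\sigma):=\frac{\operatorname{ave}(w_\sigma)}{\lambda\bar\sigma/\beta}=\frac{\beta}{\bar\sigma}\operatorname{ave}(x_\sigma).
$$

## III. Periodic Gain of the Bottleneck System

**Theorem 1.** *Let $\sigma\in S_{\bar\sigma,T}$. Then (1) has a unique $T$-periodic solution, every solution converges to it, and*

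$$
J(\sigma)\le1 .
$$

*Equality holds if and only if $\sigma=\bar\sigma$ almost everywhere.*

Since $B_{\bar\sigma,T}\subset S_{\bar\sigma,T}$, this contains Theorem 1 of [1], together with the strict inequality proved there for finitely many switchings.

It is also observed in [1], by appeal to averaging theory, that fast switching approaches the performance of the constant inflow. The proof of Theorem 1 yields an explicit rate.

**Proposition 2.** *Every $\sigma\in S_{\bar\sigma,T}$ satisfies*

$$
J(\sigma)\ge1-\frac{\lambda}{\bar\sigma}\bigl(\cosh(\bar\sigma T)-1\bigr).
$$

**Example 1.** Take $\lambda=\bar\sigma=1$ and $T=1/4$. Every inflow in $S_{\bar\sigma,T}$ that is not almost everywhere constant satisfies $0.968<J(\sigma)<1$, whatever its amplitude and number of switchings.

## IV. Proof of Theorem 1

### A. Arbitrary Periodic Inflows

Let $p(t):=\int_0^t(\sigma(r)-\bar\sigma)\,dr$. This function is continuous and $T$-periodic. In terms of the vacancy $v:=1-x$, equation (1) reads $\dot v+(\beta+\dot p)v=\lambda$, that is,

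$$
\frac{d}{dt}\Bigl(e^{\beta t+p(t)}v(t)\Bigr)=\lambda e^{\beta t+p(t)} .
$$

Integrating from $-\infty$ to $t$ shows that the solutions are $v_\sigma(t)+Ce^{-\beta t-p(t)}$, with $C\in\mathbb R$ and

$$
v_\sigma(t):=\lambda\int_0^\infty e^{-\beta s}\,e^{p(t-s)-p(t)}\,ds . \tag{3}
$$

The function $v_\sigma$ is $T$-periodic, and the other term tends to zero as $t\to\infty$. Hence $x_\sigma=1-v_\sigma$ is the unique $T$-periodic solution, and it attracts all the others.

For each fixed $s$, the exponent $p(t-s)-p(t)$ has mean zero in $t$, because shifting a periodic function does not change its mean. Apply $e^u\ge1+u$ to this exponent and average (3) over $t$. The order of integration can be exchanged since $p$ is bounded, and we get

$$
\operatorname{ave}(v_\sigma)\ \ge\ \lambda\int_0^\infty e^{-\beta s}\,ds=\frac{\lambda}{\beta}. \tag{4}
$$

Thus $\operatorname{ave}(x_\sigma)\le1-\lambda/\beta=\bar\sigma/\beta$, which says that $J(\sigma)\le1$.

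Finally, $e^u>1+u$ for $u\ne0$, and $p$ is continuous. So equality holds in (4) exactly when $p(t-s)=p(t)$ for all $t$ and all $s\ge0$. This means that $p$ is constant, that is, $\sigma=\bar\sigma$ almost everywhere. ∎

### B. Fast Switching

To prove Proposition 2, bound the exponential by a chord in place of a tangent. Put $M:=\bar\sigma T$. For $0\le s\le T$,

$$
p(t-s)-p(t)=\bar\sigma s-\int_{t-s}^t\sigma(r)\,dr
$$

is a difference of two numbers in $[0,M]$. By periodicity, $|p(t-s)-p(t)|\le M$ for all $s$ and $t$. For $|u|\le M$, convexity gives $e^u\le\cosh M+u\,(\sinh M)/M$. The linear term again averages to zero, so (3) gives $\operatorname{ave}(v_\sigma)\le(\lambda/\beta)\cosh M$. Substituting this in $J(\sigma)=(\beta/\bar\sigma)(1-\operatorname{ave}(v_\sigma))$ proves the proposition. ∎

### C. Comparison with Earlier Arguments

Katriel [3] takes the periodic solution as given. He integrates (1) against $1$ and against $x_\sigma$, and uses the two resulting identities to evaluate a square centered at the steady state. The result is

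$$
\frac{\lambda\bar\sigma}{\beta}-\operatorname{ave}(w_\sigma)=\operatorname{ave}\Bigl((\lambda+\sigma)\bigl(x_\sigma-\bar\sigma/\beta\bigr)^2\Bigr).
$$

The method of [5] is to divide a scalar equation by the coefficient of the control, average, and apply Jensen's inequality. I have not seen it written out for (1), but it too gives a short proof. Once the periodic solution is known to exist and to satisfy $v_\sigma>0$, one can average

$$
\frac{d}{dt}\log v_\sigma=\frac{\lambda}{v_\sigma}-\lambda-\sigma
$$

to obtain $\operatorname{ave}(1/v_\sigma)=\beta/\lambda$. The inequality between the arithmetic and harmonic means then gives (4).

Written out in full, each of these routes has three stages: obtain the periodic solution, derive auxiliary identities along it, and apply an inequality. The proof in Section IV-A omits the middle stage. The formula that establishes the existence of the periodic solution already displays the bound, and only an exchange of two integrals is needed to read it off.

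## V. Periodic Gain of the Cascade System

Let $H(0):=-c^TA^{-1}b$ be the DC gain of (2). The following result contains the cascade theorem of [1].

**Theorem 3.** *Let $A$ be Hurwitz and Metzler, let $b,c\in\mathbb R^n_+$, and let $\sigma\in S_{\bar\sigma,T}$. Then the output of the cascade (1)–(2) converges to a $T$-periodic function $y_\sigma$, and*

$$
\operatorname{ave}(y_\sigma)\le\frac{\lambda\bar\sigma}{\lambda+\bar\sigma}\,H(0).
$$

*If $H(0)>0$, equality holds if and only if $\sigma=\bar\sigma$ almost everywhere.*

*Proof.* Since $A$ is Hurwitz and $w-w_\sigma\to0$, the output converges to

$$
y_\sigma(t)=\int_0^\infty c^Te^{As}b\;w_\sigma(t-s)\,ds .
$$

The kernel $c^Te^{As}b$ has integral $H(0)$. It is nonnegative, because $A$ is Metzler and $b,c\ge0$. Averaging over $t$ therefore gives $\operatorname{ave}(y_\sigma)=H(0)\operatorname{ave}(w_\sigma)$ with $H(0)\ge0$, and Theorem 1 finishes the proof. ∎

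## VI. Conclusion

The vacancy of the bottleneck is a positive mixture of exponentials, and the fluctuation of the inflow enters each exponent with mean zero. The tangent to the exponential shows that the constant inflow is optimal, and a chord shows that the loss is $O(T^2)$ as $T\to0$ with $\lambda$ and $\bar\sigma$ fixed.

The argument uses the fact that the entrance equation is linear in the state. It does not directly cover a chain with exclusion at every site, where no formula like (3) is available. That case is treated in [4].
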